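# Cramér's theorem for functions with weak interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maurer and Pontil asked whether functions with weak interactions obey a large deviation principle like Cramér's. We show that symmetric functions do, on any measurable space and in a finite-sample form. Tail probabilities are given by a minimum of relative entropy over product measures, up to a polynomial factor. Its degree depends only on the strength of the interaction and the slope of the rate function, and this dependence is of optimal order. The rate function need not be convex, and it can be estimated from the sample. Without symmetry the same minimum gives the tail of a nondegenerate function with vanishing relative error throughout the moderate range, but beyond that range it can be wrong by an exponential factor.

## 1 Introduction

How unlikely is it that a quantity computed from a sample lies far from its expectation? Let $\mathbf X=(X_1,\dots,X_n)$ have independent components in a measurable space $\mathcal X$, and let $f:\mathcal X^n\to\mathbb R$ be bounded.

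For the sample mean of bounded iid variables with law $\mu$ the answer goes back to Cramér (1938). Up to a polynomial factor,
$$
\Pr\{f(\mathbf X)\ge t\}\approx\exp\Big(-n\inf\Big\{KL(\nu,\mu):\int x\,d\nu(x)\ge t\Big\}\Big),
$$
where $KL$ is relative entropy. The cheapest way to produce the deviation is to change the law of the observations while keeping them independent.

Maurer and Pontil (2018) identified a class of nonlinear statistics that share many properties of the sample mean. Let $D^k_{y,y'}f(\mathbf x)$ be the value of $f$ with $x_k$ set to $y$, minus its value with $x_k$ set to $y'$.

**Definition (Maurer and Pontil).** Put
$$
M(f)=\max_k\sup|D^k_{y,y'}f(\mathbf x)|,\qquad J(f)=n\max_{k\ne l}\sup|D^l_{z,z'}D^k_{y,y'}f(\mathbf x)|,
$$
with suprema over all arguments. For $a,b>0$, the function $f$ has *$(a,b)$-weak interactions* if $M(f)\le a/n$ and $J(f)\le b/n$.

Such functions satisfy a Bernstein inequality (Maurer, 2019), and Maurer and Pontil proved variance estimation and normal approximation for them. They ended by asking for an analogue of Cramér's theorem. Concentration inequalities do not identify the exponent. Sanov's theorem does not apply directly: the contraction principle needs a continuity that the definition does not provide, and the method of types loses a factor $(n+1)^{|\mathcal X|}$.

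This paper answers their question. With $\boldsymbol\mu$ the law of $\mathbf X$, the candidate for the rate function is
$$
I_n(t)=\frac1n\inf\{KL(Q,\boldsymbol\mu):Q\text{ a product measure},\ E_Qf\ge t\}.
$$
Suppose that $f$ is symmetric, that $J(f)\le b/n$, and that $I_n(s)\ge I_n(t)-\lambda(t-s)$ for all $s\le t$. Our main result then gives
$$
\Pr\{f(\mathbf X)\ge t\}\le\Big(e+\frac{e\,nI_n(t)}{K}\Big)^{K}e^{-nI_n(t)},\qquad K=64\max\{1,\lambda b\}^2 .
$$
So the number $K$ takes the place of the alphabet size in the method of types. Nothing is assumed about $\mathcal X$, about $\boldsymbol\mu$, or about the form of $f$.

Section 2 states this bound together with lower bounds, the large deviation principle, a relative error theorem that needs no symmetry, and empirical versions. Section 3 treats examples. It also shows that $K$ has the right order and that symmetry cannot be dropped. The proofs and a table of notation are in the appendix.

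## 2 Large deviations for functions with weak interactions

### 2.1 Notation and the upper bound

Throughout, $n\ge2$ and $\boldsymbol\mu=\mu_1\times\dots\times\mu_n$. The $\mu_i$ may differ, unless we say that the $X_i$ are iid with law $\mu$. Functions on $\mathcal X^n$ are bounded and measurable, and *symmetric* means invariant under permutations of the arguments. We write $\Pi$ for the set of product probability measures $Q=q_1\times\dots\times q_n$ with $KL(Q,\boldsymbol\mu)<\infty$. The empirical measure of $\mathbf x$ is $L_{\mathbf x}$, and
$$
F(\nu)=E_{\nu^n}f
$$
for a probability measure $\nu$ on $\mathcal X$. For vector-valued $f$, absolute values in $M$ and $J$ are replaced by norms.

**Theorem 1.** *Let $f$ take values in a separable Banach space and satisfy $J(f)\le b/n$. For a nonempty closed convex set $\mathcal C$ and $\lambda>0$ put*
$$
R=\inf_{Q\in\Pi}\big\{KL(Q,\boldsymbol\mu)+n\lambda\operatorname{dist}(E_Qf,\mathcal C)\big\},\qquad K=64\max\{1,\lambda b\}^2 .
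$$

*(i) If $f$ is symmetric, then $\Pr\{f(\mathbf X)\in\mathcal C\}\le(e+eR/K)^K\,e^{-R}$.*

*(ii) If $\lambda b<4$, then even without symmetry $\Pr\{f(\mathbf X)\in\mathcal C\}\le e^{2\lambda b/(4-\lambda b)}\,e^{-R}$.*

For $\mathcal C=[t,\infty)$ we have $R=n\inf_{s\le t}\{I_n(s)+\lambda(t-s)\}$, which gives the bound in the introduction. For additive $f$ we may let $b\to0$ in (ii) and recover Chernoff's bound.

The closest earlier work is on nonlinear large deviations and mean-field approximation. Chatterjee and Dembo (2016), Eldan (2018), Austin (2019), Yan (2020) and Augeri (2021) bound the error of the product formula by covering numbers or widths of the set of gradients of $f$. These must be estimated case by case. For Ising models with couplings of order $1/n$, the error in the free energy is $O(n^{2/3})$ by Jain, Koehler and Risteski (2019) and $O(n^{1/2})$ by Augeri. Eldan (2020) obtains logarithmic errors for quadratic functions with low rank or fast spectral decay. Lacker, Mukherjee and Yeung (2024) use mixed second derivatives but assume log-concavity. Theorem 1 has no assumption on complexity, degree, spectrum or concavity. It also bounds probabilities directly, whereas a free energy estimate combined with Markov's inequality yields only the convex hull of the rate function.

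### 2.2 Two-sided estimates and the large deviation principle

From now on $f$ is real valued. For $\varphi:\mathbb R\to\mathbb R$ let
$$
\Lambda(\varphi)=\sup_{Q\in\Pi}\{n\varphi(E_Qf)-KL(Q,\boldsymbol\mu)\},\qquad
\Gamma_\varphi(\rho)=\sup_\nu\{\varphi(F(\nu))-KL(\nu,\rho)\}.
$$

**Theorem 2.** *Let $f$ have $(a,b)$-weak interactions and let $\varphi$ be $\lambda$-Lipschitz. Then*
$$
\ln Ee^{n\varphi(f)}\ge\Lambda(\varphi)-8\lambda a-\lambda b(2+\ln n)-\ln(4\sqrt n).
$$
*If $f$ is symmetric, then*
$$
\ln Ee^{n\varphi(f)}\le\Lambda(\varphi)+\lambda a+\ln n+K\ln(e+en\lambda a/K).
$$
*If $\lambda b<4$, the upper bound holds without symmetry, with its last term replaced by $2\lambda b/(4-\lambda b)$. If $f$ is symmetric and the $X_i$ are iid with law $\mu$, then*
$$
\big|\ln Ee^{n\varphi(f)}-n\Gamma_\varphi(\mu)\big|\le c\ln n,\tag{1}
$$
*where $c$ depends only on $\lambda a$ and $\lambda b$.*

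Here $\mathcal X$, $\boldsymbol\mu$ and $f$ may all change with $n$. For a limit theorem, the members of a sequence $(f_n)$ have to estimate the same quantity. Write $F_n(\nu)=E_{\nu^n}f_n$.

**Corollary 3 (Cramér's theorem for weak interactions).** *Let the $X_i$ be iid with law $\mu$ and let the $f_n$ be symmetric with $(a,b)$-weak interactions. Suppose that $\epsilon_n=\sup_\nu|F_n(\nu)-F_\infty(\nu)|\to0$ for some functional $F_\infty$. Then $f_n(\mathbf X)$ satisfies the large deviation principle with speed $n$ and good rate function*
$$
I(s)=\inf\{KL(\nu,\mu):F_\infty(\nu)=s\}.
$$
*If $\epsilon_n=O(1/n)$, and $I_+(t)=\inf_{s\ge t}I(s)$ is finite near $t$ and differentiable at $t$, then*
$$
\ln\Pr\{f_n(\mathbf X)\ge t\}=-nI_+(t)+O(\ln n).
$$

Since $I_+$ is monotone, the last conclusion holds at almost every $t$ with $I_+(t)<\infty$.

### 2.3 Normal approximation with relative error

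Cramér's original paper approximates the tail with a relative error that tends to zero. This form of his theorem extends to all weak interactions with nondegenerate variance $\sigma^2(f)$. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *Given $a,b,v>0$ there are $c_0,c>0$ with the following property. Let $f$ have $(a,b)$-weak interactions and $\sigma^2(f)\ge v/n$. If $t\ge Ef$ and $z=\sqrt{2nI_n(t)}\le c_0\sqrt n$, then*
$$
\left|\frac{\Pr\{f(\mathbf X)\ge t\}}{1-\Phi(z)}-1\right|\le c\,\frac{1+z}{\sqrt n}.
$$

Neither symmetry nor identical distribution is required. The range and the order of the error are those known for sums. For U- and V-statistics, expansions of this kind go back to Aleshkyavichene (1990).

### 2.4 Empirical bounds

The rate function depends on the unknown law, as does the variance in Bernstein's inequality. It can be estimated by reweighting the observations. With $w$ ranging over probability vectors,
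$$
\Gamma_\varphi(L_{\mathbf x})=\max_w\Big\{\varphi\Big(F\Big(\sum_iw_i\delta_{x_i}\Big)\Big)-\sum_iw_i\ln(nw_i)\Big\}.
$$
In this subsection $f$ is symmetric with $(a,b)$-weak interactions, the $X_i$ are iid with law $\mu$, and constants $c$ depend only on $\lambda a$ and $\lambda b$.

**Theorem 5.** *If $\varphi$ is $\lambda$-Lipschitz and $\delta\in(0,1)$, then with probability at least $1-\delta$*
$$
|\Gamma_\varphi(L_{\mathbf X})-\Gamma_\varphi(\mu)|\le c\sqrt{\frac{\ln(n/\delta)}{n}}.
$$

For $\varphi(s)=-\lambda(t-s)_+$ this estimates the exponent $R/n$ of Theorem 1. A single typical sample thus determines the exponential rate of events that will almost never be observed. Rate functions of sums were estimated by Duffy and Williamson (2015), and free energies of dense Ising models were estimated from subsamples by Jain, Koehler and Mossel (2018).

There is also a confidence region for $Ef$ that does not involve $\mu$. Define
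$$
\kappa_\lambda(s,t)=\inf\{KL(\nu,\rho)+\lambda|F(\nu)-s|:\ \nu,\rho\text{ with }F(\rho)=t\}.
$$

**Corollary 6.** *For every $\mu$ we have $Ee^{n\kappa_\lambda(f,Ef)}\le n^c$. Hence with probability at least $1-\delta$*
$$
\kappa_\lambda(f(\mathbf X),Ef)\le\frac{c\ln n+\ln(1/\delta)}n .
$$
*Conversely, if $\kappa$ is $\lambda$-Lipschitz in its first argument and $Ee^{n\kappa(f,Ef)}\le1$ for every $\mu$, then $\kappa\le\kappa_\lambda+c\ln n/n$.*

*Proof.* The function $\varphi=\kappa_\lambda(\cdot,F(\mu))$ is $\lambda$-Lipschitz and has $\Gamma_\varphi(\mu)\le0$. Apply (1) and Markov's inequality. For the converse, (1) gives $\kappa(F(\nu),F(\rho))\le KL(\nu,\rho)+c\ln n/n$ for all $\nu,\rho$, and the Lipschitz property finishes the proof. ∎

This is a nonlinear counterpart of the bound for the binary relative entropy of a sample mean in Maurer (2004).

## 3 Examples and counterexamples

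The convergence assumed in Corollary 3 is easy to check. Suppose that repeating the sample $k$ times hardly changes the statistic:
$$
|f_{kn}(\mathbf x,\dots,\mathbf x)-f_n(\mathbf x)|\le c/n\quad\text{for all }k,n,\mathbf x.\tag{2}
$$
Parts (i) and (ii) of Lemma 9 in the appendix, applied to $f_{kn}$, give $\sup|F_{kn}-F_n|\le(b+c)/n$. Comparing $F_n$ and $F_{n'}$ with $F_{nn'}$ shows that $F_\infty$ exists and that $\epsilon_n\le(b+c)/n$. The interaction bounds used below are those collected by Maurer and Pontil (2018).

### 3.1 U-, V- and L-statistics

For a U-statistic with a fixed bounded symmetric kernel, $F_n$ does not depend on $n$. A V-statistic with a fixed bounded kernel satisfies (2) with $c=0$. An L-statistic $n^{-1}\sum_iw(i/n)x_{(i)}$ on $[0,1]^n$ with Lipschitz weight $w$ satisfies (2) with $c=\|w\|_{Lip}$. So both parts of Corollary 3 apply.

For these classical statistics the large deviation principle itself is known (Groeneboom, Oosterhoff and Ruymgaart, 1979; Eichelsbacher and Schmock, 2002). Precise Laplace asymptotics, as in Bolthausen (1986), fix the law and impose conditions on the optimizers. Theorems 1 and 2 do neither.

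Kernels that depend on the indices are also covered by Theorems 1 and 2. Replace $X_i$ by the pair $(i,X_i)$ and let a single kernel read the indices from its arguments. The statistic becomes a symmetric function of independent variables with different laws.

### 3.2 $\ell_2$-regularization and the Gibbs algorithm

The difference between the true and the empirical loss of $\ell_2$-regularization with a smooth convex loss has weak interactions. So do the free energy of the Gibbs algorithm and the relative entropy between its empirical and true Gibbs measures. Each depends on the sample only through $L_{\mathbf x}$, so (2) holds with $c=0$.

Their large deviations are therefore given by Corollary 3, and Theorem 5 estimates the rates. The errors in Theorems 1, 2 and 5 do not depend on the dimension of the Hilbert space or the size of the model class. For the free energy with prior $\pi$, loss $\ell$ and inverse temperature $\beta$, for example,
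$$
F_\infty(\nu)=\ln\int\exp\Big(-\beta\int\ell(\omega,x)\,d\nu(x)\Big)d\pi(\omega).
$$

### 3.3 The degree of the polynomial and the role of symmetry

**Theorem 7.** *(i) Let $d\ge4$ be a power of two and let the $X_i$ be uniform on $d$ points. There are symmetric $f_n$ with $(4,4)$-weak interactions and $\sqrt d$-Lipschitz functions $\varphi_n$ such that, as $n\to\infty$,*
$$
\ln Ee^{n\varphi_n(f_n)}-\Lambda(\varphi_n)\ge\frac{d-2}{12}\ln n-O(1).
$$
*(ii) Let the $X_i$ be uniform on $\{0,1\}$. There are $t<1$ and, for all large $n$, functions $f_n$ with $(16,128)$-weak interactions such that*
$$
\Pr\{f_n(\mathbf X)\ge1\}\ge e^{n/36}\,e^{-nI_n(t)}.
$$

In (i) we have $\lambda^2b^2=16d$, so the order of $K$ in Theorem 2 is optimal. The same is then true in Theorem 1, from which that bound is derived. Part (ii) shows that without symmetry, product measures can give the wrong exponent even after a fixed shift of the level.

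## 4 Summary and open questions

For symmetric functions, control of the mixed second differences forces large deviations to cost what they cost under independent observations, up to a logarithmic term. For general nondegenerate weak interactions this persists near the mean and can fail far from it.

What is the best constant in $K$? Asymptotically our results place it between $1/192$ and $64$. How far can the condition $\lambda b<4$ be relaxed before an exponential error becomes possible without symmetry? Can the suprema in $M$ and $J$ be replaced by exponential moments?

## 5 Appendix

### 5.1 Comparing a law with the product of its marginals

For a law $P$ on $\mathcal X^m$, let $P^\times$ be the product of its marginals and $T(P)=KL(P,P^\times)$ its total correlation. Mutual information is denoted by $\mathrm{MI}$. We only use laws with $T(P)<\infty$. These have densities with respect to a product measure, so conditional laws exist on any measurable space. For $Y\sim P$ we have the standard identities
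$$
T(P)=\sum_i\mathrm{MI}(Y_i;Y_{<i}),\qquad KL(P,\boldsymbol\mu)=T(P)+KL(P^\times,\boldsymbol\mu),\tag{3}
$$
the second for $m=n$.

For a signed measure $\sigma$ of total mass zero, let $\|\sigma\|=\sup_A\sigma(A)$. Then $\sigma$ is $\|\sigma\|$ times a difference of probability measures, and Pinsker's inequality reads $\|p-q\|^2\le KL(p,q)/2$.

For $g:\mathcal X^m\to\mathbb R$ write $g[\sigma_1,\dots,\sigma_m]=\int g\,d(\sigma_1\times\dots\times\sigma_m)$. If $\sigma_i$ and $\sigma_j$ have mass zero and the other arguments are probability measures, this is at most $\|\sigma_i\|\|\sigma_j\|J(g)/m$ in absolute value. With only one argument $\sigma_i$ of mass zero the bound is $\|\sigma_i\|M(g)$. For vectors $p,q$ of probability measures, Taylor's formula along the segment joining them therefore gives
$$
\Big|g[q]-g[p]-\sum_ig[p_1,\dots,q_i-p_i,\dots,p_m]\Big|\le\frac{J(g)}{2m}\Big(\sum_i\|q_i-p_i\|\Big)^2.\tag{4}
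$$

**Lemma 8.** *For $g:\mathcal X^m\to\mathbb R$ and $0<s<1$,*
$$
|E_Pg-E_{P^\times}g|\le\frac{J(g)}2\Big(\frac1s+\frac{T(P)}{2(1-s)}\Big).
$$

*Proof.* Let $Y\sim P$, and let $p_i^k$ be the law of $Y_i$ given $Y_1,\dots,Y_k$, which is $\delta_{Y_i}$ for $i\le k$. Then $g[p^0]=E_{P^\times}g$ and $g[p^m]=g(Y)$. Apply (4) to $p^{k-1}$ and $p^k$. The linear term has mean zero by the tower property. With $u_k=\sum_{i>k}\|p_i^k-p_i^{k-1}\|$ we obtain
$$
|E_Pg-E_{P^\times}g|\le\frac{J(g)}{2m}\sum_{k=1}^mE(1+u_k)^2\le\frac{J(g)}{2m}\Big(\frac ms+\frac{\sum_kEu_k^2}{1-s}\Big).
$$
By Cauchy–Schwarz, Pinsker's inequality and the chain rule,
$$
\sum_kEu_k^2\le\frac m2\sum_{k<i}\mathrm{MI}(Y_i;Y_k\mid Y_{<k})=\frac m2T(P).\qquad∎
$$

Symmetry enters through the next lemma. It shows that $f$ is uniformly close to a U-statistic of any order $m$, with a kernel that again has weak interactions.

**Lemma 9.** *Let $f:\mathcal X^n\to\mathbb R$ be symmetric with $J(f)\le b/n$. For $m\ge1$ define $g_m(\mathbf y)=F(L_{\mathbf y})$ on $\mathcal X^m$.*

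*(i) If the probability measures $q_1,\dots,q_n$ have average $\bar q$, then $|f[q_1,\dots,q_n]-F(\bar q)|\le b/(4n)$.*

*(ii) $M(g_m)\le nM(f)/m$, $J(g_m)\le b/m$, and $|E_{\nu^m}g_m-F(\nu)|\le b/(2m)$ for all $\nu$.*

*(iii) If $m\le n$ and $U$ is a uniformly random $m$-subset of $\{1,\dots,n\}$, then $|f(\mathbf x)-E_Ug_m(\mathbf x_U)|\le b/(2m)$ for all $\mathbf x$.*

*Proof.* (i) Let $q_i^s=\bar q+s(q_i-\bar q)$. Let $f_{ij}[\cdot,\cdot]$ be the bilinear form obtained from $f$ by inserting $q_l^s$ at every position $l\ne i,j$. It is symmetric because $f$ is. Since $q_i-\bar q=n^{-1}\sum_j(q_i-q_j)$,
$$
\frac d{ds}f[q^s]=\frac1n\sum_{i\ne j}f_{ij}[q_i-q_j,q_j^s]=-\frac sn\sum_{i<j}f_{ij}[q_i-q_j,q_i-q_j].
$$
This is at most $sb/(2n)$ in absolute value. Integrate over $[0,1]$.

(ii) In directions $\sigma,\tau$ of mass zero,
$$
|F'(\nu)[\sigma]|=n|f[\sigma,\nu,\dots,\nu]|\le nM(f)\|\sigma\|,
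$$
$$
|F''(\nu)[\sigma,\tau]|=n(n-1)|f[\sigma,\tau,\nu,\dots,\nu]|\le b\|\sigma\|\|\tau\|.
$$
Changing one argument moves $L_{\mathbf y}$ by at most $1/m$, which gives the bounds on $M$ and $J$. For a martingale $(\rho_j)$ of random probability measures with $\|\rho_j-\rho_{j-1}\|\le d_j$, Taylor's formula gives
$$
|EF(\rho_k)-EF(\rho_0)|\le\frac b2\sum_{j=1}^kd_j^2.\tag{5}
$$
For the last claim take $\rho_j=(\delta_{Y_1}+\dots+\delta_{Y_j}+(m-j)\nu)/m$, where $Y\sim\nu^m$, and $d_j=1/m$.

(iii) Delete uniformly chosen indices one at a time. The empirical measures of the remaining points form a martingale, and the step from $k$ to $k-1$ points has norm at most $1/k$. By (5), $|E_Ug_m(\mathbf x_U)-F(L_{\mathbf x})|\le\frac b2(\frac1m-\frac1n)$. Now use (i) with $q_i=\delta_{x_i}$. ∎

For $Y\sim P$ on $\mathcal X^n$ and $0\le k<n$, let $\gamma_k$ be the average of $\mathrm{MI}(Y_i;Y_U)$ over all $U$ of size $k$ and all $i\notin U$. Then $0=\gamma_0\le\gamma_1\le\dots\le\gamma_{n-1}$. By (3), the average of $T(P_U)$ over the marginals $P_U$ with $|U|=m$ is
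$$
t_m=\gamma_0+\dots+\gamma_{m-1},\qquad\text{and in particular}\quad t_n=T(P).
$$
Define
$$
\Delta(P)=n\min_{0\le k<n}\Big(\frac2{k+1}+\frac{\gamma_k}2\Big)\le2n .
$$
Let $f$ be as in Lemma 9. Use part (iii) under both $P$ and $P^\times$, and apply Lemma 8 with $s=1/2$ to $g_m$ and each $P_U$. This gives
$$
|E_Pf-E_{P^\times}f|\le\frac bm+\frac bm\Big(1+\frac{t_m}2\Big)\le\frac{2b}m+\frac{b\gamma_{m-1}}2 .
$$
Minimizing over $m$,
$$
n|E_Pf-E_{P^\times}f|\le b\,\Delta(P).\tag{6}
$$

### 5.2 Proof of the upper bound

Following Csiszár (1984), we start from the law conditioned on the event and pass to a product of marginals. Before doing so we have to reduce $\Delta$. Conditioning on a few coordinates is known to reduce correlations (Montanari, 2008; Raghavendra and Tan, 2012), but on a general space its cost in entropy may be infinite. We condition on a resampled copy of those coordinates instead. Related decompositions and decrement arguments appear in Austin (2018, 2020) and Eldan (2020). The point here is that the cost is proportional to the remaining total correlation, so the size of the step can be adapted to it.

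**Lemma 10.** *Let $KL(P,\boldsymbol\mu)<\infty$ and $1\le k\le n/4$. There is a random probability measure $P^Z$ with mean $P$ such that*
$$
E\,KL(P^Z,\boldsymbol\mu)\le KL(P,\boldsymbol\mu)+\frac{4k}nT(P),\qquad
E\,T(P^Z)\le T(P)+\frac{4k}nT(P)-\frac n2\gamma_k .
$$

*Proof.* Let $Y\sim P$. Independently choose a uniformly random pair of disjoint index sets $U,W$ with $|U|=k$ and $|W|=w=\lceil n/2\rceil$. Given $(U,W,Y)$, draw $Y'$ from the conditional law of $Y_U$ given $Y_W$. Put $Z=(U,W,Y')$, and let $P^Z$ be the law of $Y$ given $Z$. The chain rule gives
$$
E\,KL(P^Z,\boldsymbol\mu)=KL(P,\boldsymbol\mu)+\mathrm{MI}(Y;Z),
$$
$$
E\,KL((P^Z)^\times,\boldsymbol\mu)=KL(P^\times,\boldsymbol\mu)+\sum_i\mathrm{MI}(Y_i;Z).
$$
For fixed $U$ and $W$, the variable $Y'$ depends on $Y$ only through $Y_W$, and $(Y_W,Y')$ has the law of $(Y_W,Y_U)$. Hence
$$
\mathrm{MI}(Y;Z)=E_{U,W}\mathrm{MI}(Y_W;Y_U)=t_{w+k}-t_w-t_k\le k\gamma_{w+k-1}.
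$$
Monotonicity of $\gamma$ gives $T(P)\ge(n-w-k+1)\gamma_{w+k-1}\ge\frac n4\gamma_{w+k-1}$, so $\mathrm{MI}(Y;Z)\le4kT(P)/n$. On the other hand,
$$
\sum_i\mathrm{MI}(Y_i;Z)\ge E_{U,W}\sum_{i\in W}\mathrm{MI}(Y_i;Y_U)=w\gamma_k\ge\frac n2\gamma_k .
$$
Both claims now follow, the second by (3). ∎

**Proposition 11.** *Let $\beta\ge1$ and $K=64\beta^2$. For every event $A\subseteq\mathcal X^n$ with $\boldsymbol\mu(A)=e^{-\ell}>0$ there is a law $P$ with $P(A)=1$, $KL(P,\boldsymbol\mu)<\infty$ and*
$$
KL(P^\times,\boldsymbol\mu)+\beta\Delta(P)\le\ell+K\ln(e+e\ell/K).
$$

*Proof.* On the laws with $P(A)=1$ and finite relative entropy, consider
$$
\Psi(P)=KL(P,\boldsymbol\mu)+K\ln(1+T(P)/K)\ge0 .
$$
The law $\boldsymbol\mu(\cdot\mid A)$ has relative entropy $\ell$ and, by (3), total correlation at most $\ell$. So we can choose $P$ with
$$
\Psi(P)\le\ell+K\ln(1+\ell/K)\quad\text{and}\quad\Psi(P)<\inf\Psi+1 .
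$$
Put $u=K+T(P)$. We claim that $\beta\Delta(P)\le u$. By (3) this implies $KL(P^\times,\boldsymbol\mu)+\beta\Delta(P)\le\Psi(P)+K$, which proves the proposition.

Suppose that $\beta\Delta(P)>u$. Then $64\beta^2\le u<2n\beta$, so $k=\lfloor4n\beta/u\rfloor$ satisfies $1\le k\le n/4$. Since $k+1>4n\beta/u$,
$$
u<\beta\Delta(P)\le\frac{2n\beta}{k+1}+\frac{n\beta\gamma_k}2\le\frac u2+\frac{n\beta\gamma_k}2 .
$$
Thus $n\gamma_k/2\ge u/(2\beta)$. Also $4kT(P)/n\le16\beta\le u/(4\beta)$. Lemma 10 now gives
$$
E\,KL(P^Z,\boldsymbol\mu)\le KL(P,\boldsymbol\mu)+16\beta,\qquad E[K+T(P^Z)]\le u\Big(1-\frac1{4\beta}\Big).
$$
By Jensen's inequality and $\ln(1-x)\le-x-x^2/2$,
$$
E\Psi(P^Z)-\Psi(P)\le16\beta-\frac K{4\beta}-\frac K{32\beta^2}=-2 .
$$
Almost surely $P^Z(A)=1$ and $KL(P^Z,\boldsymbol\mu)<\infty$, so this contradicts the choice of $P$. ∎

**Proof of Theorem 1.** Let $A=\{f\in\mathcal C\}$. We may assume that $\boldsymbol\mu(A)=e^{-\ell}>0$. If $P(A)=1$ then $E_Pf\in\mathcal C$, so
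$$
R\le KL(P^\times,\boldsymbol\mu)+n\lambda\|E_Pf-E_{P^\times}f\|.\tag{7}
$$
Lemma 8 and (6) extend to vector-valued $f$ by composition with linear functionals of norm one.

For (i), take $P$ from Proposition 11 with $\beta=\max\{1,\lambda b\}$. By (6) and (7), $R\le\ell+K\ln(e+e\ell/K)$. If $\ell\le R$, this gives $\ell\ge R-K\ln(e+eR/K)$. If $\ell>R$, there is nothing to prove.

For (ii), take $P=\boldsymbol\mu(\cdot\mid A)$ and $s=1-\lambda b/4$ in Lemma 8. The last term of (7) is then at most $2\lambda b/(4-\lambda b)+T(P)$. By (3), $R\le\ell+2\lambda b/(4-\lambda b)$. ∎

### 5.3 Linearization at a product measure

We collect four facts needed for the lower bounds.

*Compactness.* A sequence in $\Pi$ with bounded relative entropy has uniformly integrable densities. By the Dunford–Pettis theorem, a subsequence converges on every bounded measurable function. Testing on rectangles shows that the limit is a product measure, and relative entropy is lower semicontinuous for this convergence. So the supremum defining $\Lambda(\varphi)$ is attained, and so is the infimum defining $I_n(t)$ when it is finite.

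Now fix $Q\in\Pi$ and write
$$
n(f-E_Qf)=S+r,\qquad S(\mathbf x)=\sum_ih_i(x_i),\qquad h_i(y)=nf[q_1,\dots,\delta_y-q_i,\dots,q_n].
$$
Each $h_i$ is centered under $q_i$ and has oscillation at most $a$. Thus $V=\operatorname{Var}_Q(S)\le na^2/4$.

*The linear part.* If $V>0$, the Berry–Esseen theorem for independent summands, whose constant is less than one (Shevtsova, 2010), gives
$$
\sup_x|Q\{S\le x\sqrt V\}-\Phi(x)|\le a/\sqrt V.\tag{8}
$$

*The remainder.* By (4) and Pinsker's inequality, $|E_{Q'}r|\le\frac b4KL(Q',Q)$ for every product measure $Q'$. Apply Theorem 1(ii) to $\pm r/n$, with reference measure $Q$, $\lambda=2/b$ and $\mathcal C=[u/n,\infty)$. Then $R\ge2u/b$, so
$$
Q\{|r|\ge u\}\le2e^{2-2u/b}\qquad(u\ge0).\tag{9}
$$

*Perturbations and tilts.* For $Q'\in\Pi$, let $Q^s$ have marginals $(1-s)q_i+sq_i'$. By convexity and (4),
$$
KL(Q^s,\boldsymbol\mu)\le(1-s)KL(Q,\boldsymbol\mu)+sKL(Q',\boldsymbol\mu),\qquad n(E_{Q^s}f-E_Qf)=sE_{Q'}S+O(s^2).\tag{10}
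$$
Let $\psi(\theta)=\ln E_{\boldsymbol\mu}e^{\theta S}$ and $\boldsymbol\mu_\theta=e^{\theta S-\psi(\theta)}\boldsymbol\mu\in\Pi$. Under $\boldsymbol\mu_\theta$ the mean of $S$ is $\psi'(\theta)$, and $KL(\boldsymbol\mu_\theta,\boldsymbol\mu)=\theta\psi'(\theta)-\psi(\theta)$. Since $E_QS=0$, we have $KL(Q,\boldsymbol\mu_\theta)=KL(Q,\boldsymbol\mu)+\psi(\theta)$. Therefore
$$
KL(Q,\boldsymbol\mu)\le-\psi(\theta)\quad\Longrightarrow\quad\frac{dQ}{d\boldsymbol\mu}=\exp\big(\theta S+KL(Q,\boldsymbol\mu)\big).\tag{11}
$$

### 5.4 Proof of the two-sided estimates

**Proof of Theorem 2.** *Upper bound.* Cover $[\inf f,\inf f+a]$, which contains the range of $f$, by $n$ closed intervals $\mathcal C$ of length $a/n$. For each of them the choice $Q=\boldsymbol\mu$ shows that $R\le n\lambda a$. For every $Q\in\Pi$,
$$
\max_{\mathcal C}\varphi\le\varphi(E_Qf)+\lambda\operatorname{dist}(E_Qf,\mathcal C)+\lambda a/n,
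$$
so $n\max_{\mathcal C}\varphi-R\le\Lambda(\varphi)+\lambda a$. Apply Theorem 1 to each interval and sum.

*Lower bound.* Let $Q$ attain $\Lambda(\varphi)$. Compare it with $Q^s$ using (10), and let $s\downarrow0$. This gives
$$
KL(Q,\boldsymbol\mu)\le KL(Q',\boldsymbol\mu)+\lambda|E_{Q'}S|\qquad\text{for all }Q'\in\Pi .
$$
Let $\theta$ minimize $\psi$ on $[-\lambda,\lambda]$. Whether it is an interior point or an endpoint, $\theta\psi'(\theta)+\lambda|\psi'(\theta)|=0$. The choice $Q'=\boldsymbol\mu_\theta$ thus gives $KL(Q,\boldsymbol\mu)\le-\psi(\theta)$, and (11) applies. Consequently
$$
Ee^{n\varphi(f)}=E_Qe^{n\varphi(f)-\theta S-KL(Q,\boldsymbol\mu)}\ge e^{\Lambda(\varphi)}E_Qe^{-2\lambda|S|-\lambda|r|}.\tag{12}
$$
We claim that $Q\{|S|\le4a\}\ge1/(2\sqrt n)$. If $V\le8a^2$, this follows from Chebyshev's inequality. Otherwise use (8) and the bound $2\Phi(x)-1\ge0.59x$ on $[0,\sqrt2]$, which give
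$$
Q\{|S|\le4a\}\ge(2.36-2)a/\sqrt V\ge0.72/\sqrt n .
$$
By (9), $Q\{|r|\ge b(2+\ln n)\}\le1/(4\sqrt n)$. So with $Q$-probability at least $1/(4\sqrt n)$ we have both $|S|\le4a$ and $|r|\le b(2+\ln n)$. Insert this in (12).

*The iid case.* Convexity gives $KL(Q,\boldsymbol\mu)\ge nKL(\bar q,\mu)$. With Lemma 9(i), this shows that $n\Gamma_\varphi(\mu)\le\Lambda(\varphi)\le n\Gamma_\varphi(\mu)+\lambda b/4$, and (1) follows. ∎

**Proof of Corollary 3.** Suppose that $\limsup_jKL(\nu_j,\mu)\le\alpha<\infty$ and $F_\infty(\nu_j)\to s$. By compactness, along a subsequence $\nu_j$ converges to some $\nu$ with $KL(\nu,\mu)\le\alpha$. For every $n$, the only possible subsequential limit of $\nu_j^n$ is then $\nu^n$, so $F_n(\nu_j)\to F_n(\nu)$. Uniform convergence gives $F_\infty(\nu)=s$. As $F_\infty$ is bounded, $I$ has compact level sets.

By (1), uniformly over $\lambda$-Lipschitz functions $\varphi$,
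$$
\ln Ee^{n\varphi(f_n)}=n\sup_s\{\varphi(s)-I(s)\}+O(\ln n+n\epsilon_n).\tag{13}
$$
For a rate function with compact level sets, convergence of these normalized Laplace functionals for all bounded Lipschitz $\varphi$ implies the large deviation principle (Dupuis and Ellis, 1997, Theorem 1.2.3 and Corollary 1.2.5).

For the second claim, $I_+$ is nonnegative, nondecreasing and differentiable at $t$. So there are $\lambda_0,\eta>0$ such that $|I_+(s)-I_+(t)|\le\lambda_0|s-t|$ for all $s\le t+\eta$. Let $\varphi_s(x)=-2\lambda_0(s-x)_+$. By (13) there is $c$ such that, for $0\le h\le\eta$,
$$
Ee^{n\varphi_t(f_n)}\le n^ce^{-nI_+(t)},\qquad Ee^{n\varphi_{t+h}(f_n)}\ge n^{-c}e^{-nI_+(t)-n\lambda_0h}.
$$
Now take expectations in
$$
e^{n\varphi_{t+h}(x)}-e^{-2n\lambda_0h}e^{n\varphi_t(x)}\le1\{x\ge t\}\le e^{n\varphi_t(x)},
$$
with $n\lambda_0h=(2c+1)\ln n$. For large $n$, this places $e^{nI_+(t)}\Pr\{f_n\ge t\}$ between $n^{-3c-1}-n^{-3c-2}$ and $n^c$. ∎

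### 5.5 Proof of the relative error theorem

In the proof of Theorem 4, implied constants depend only on $a,b,v$. We take $c_0$ small. We may assume that $n$ is large, since for bounded $n$ the claim is trivial. Let $Q$ attain $I_n(t)$, so that $KL(Q,\boldsymbol\mu)=z^2/2$, and use the notation of Section 5.3. We have $E_Qf=t$. Otherwise $Q\ne\boldsymbol\mu$, and (10) with $Q'=\boldsymbol\mu$ would produce a better competitor.

*Step 1: the variance.* Let $V_0$ be the quantity $V$ formed at $\boldsymbol\mu$ instead of $Q$. By (9), $\sqrt{V_0}\ge n\sigma(f)-O(1)\ge\sqrt{nv}-O(1)$.

Put $\tau=n^{-1}\sum_j\|q_j-\mu_j\|$, which is at most $z/(2\sqrt n)$ by Pinsker's inequality. The differences $h_i(y)-h_i(y')$ are bounded by $a$. They change by at most $b\tau$ when the $q_j$ are replaced by the $\mu_j$ one at a time. Since
$$
V=\frac12\sum_i\iint(h_i(y)-h_i(y'))^2\,dq_i(y)\,dq_i(y'),
$$
we get $|V-V_0|\le(ab+a^2)n\tau$. Hence $V\ge nv/2$.

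*Step 2: the tilt.* Since $V>0$, the sum $S$ takes both signs with positive $\boldsymbol\mu$-probability. So $\psi$ is strictly convex and has a minimizer $\theta\in\mathbb R$. By (10), every $Q'\in\Pi$ with $E_{Q'}S>0$ has $KL(Q',\boldsymbol\mu)\ge KL(Q,\boldsymbol\mu)$. Take $Q'=\boldsymbol\mu_{\theta'}$ and let $\theta'\downarrow\theta$. Then (11) gives $dQ/d\boldsymbol\mu=e^{\theta S+z^2/2}$. Also $\theta\ge0$: otherwise the choice $\theta'=0$ would give $Q=\boldsymbol\mu$ and hence $\psi'(0)=0$.

It follows that $z^2/2=\chi(\theta)$, where $\chi(s)=\ln E_Qe^{-sS}$. Tilting $q_i$ by $e^{-sh_i}$ changes variances by a factor of at most $e^{sa}$, so $e^{-sa}V\le\chi''(s)\le e^{sa}V$ for $s\ge0$. Also $\chi(0)=\chi'(0)=0$. For small $c_0$ we have $\chi(1/a)>z^2/2$. Therefore $\theta\le1/a$ and
$$
e^{-\theta a}\theta^2V\le z^2\le e^{\theta a}\theta^2V .
$$
Thus $\theta=O(z/\sqrt n)$, and we may assume $\theta\le1/(4b)$. The number $y=\theta\sqrt V$ satisfies $y\ge z/2$ and $|y-z|=O(z^2/\sqrt n)$.

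*Step 3: a weighted concentration bound.* Let $w=e^{|r|/(2b)}$, so that $E_Qw^2=O(1)$ by (9). In the manner of Chen and Shao (2007) we show that
$$
E_Q[w\,1\{|S|\le u\}]=O\big((1+u)/\sqrt n\big)\qquad(u\ge0).\tag{14}
$$
A superscript $(i)$ indicates that the $i$-th coordinate is replaced by an independent copy. Let $\xi$ be truncation to $[-u-a,u+a]$, and put $G=\xi(S)w$. Then
$$
2E_Q[SG]=\sum_iE_Q[(S-S^{(i)})(G-G^{(i)})],
$$
$$
G-G^{(i)}=(\xi(S)-\xi(S^{(i)}))w+\xi(S^{(i)})(w-w^{(i)}).
$$
The product of $S-S^{(i)}$ with the first summand is nonnegative, and equals $(S-S^{(i)})^2w$ when $|S|\le u$. Given the original sample, $\sum_i(S-S^{(i)})^2$ has mean at least $V$. Hence
$$
V\,E_Q[w\,1\{|S|\le u\}]\le(u+a)\Big(2E_Q|Sw|+a\sum_iE_Q|w-w^{(i)}|\Big).
$$
Given both values of the $i$-th coordinate, $r-r^{(i)}$ is a centered function of the other coordinates, with partial differences at most $b/n$. By the Efron–Stein inequality, $E_Q(r-r^{(i)})^2\le b^2/(4n)$. Moreover $|w-w^{(i)}|\le(w+w^{(i)})|r-r^{(i)}|/(2b)$. By Cauchy–Schwarz the bracket is $O(\sqrt n)$, which proves (14).

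*Step 4: conclusion.* By Step 2,
$$
\Pr\{f\ge t\}=e^{-z^2/2}E_Q[e^{-\theta S}1\{S+r\ge0\}].
$$
The indicator differs from $1\{S\ge0\}$ only when $|S|\le|r|$. Splitting according to $j\le|r|<j+1$ and using (14), we see that replacing it changes the expectation by at most
$$
\sum_{j\ge0}e^{(j+1)/(4b)-j/(2b)}E_Q[w\,1\{|S|\le j+1\}]=O(n^{-1/2}).
$$
The function $x\mapsto e^{-\theta x}1\{x\ge0\}$ has total variation at most $2$. So (8) gives
$$
E_Q[e^{-\theta S}1\{S\ge0\}]=\omega(y)+O(n^{-1/2}),\qquad\omega(y)=\int_0^\infty e^{-yx}d\Phi(x)=e^{y^2/2}(1-\Phi(y)).
$$
Since $|\omega'(y)|=O((1+y)^{-2})$, Step 2 gives $\omega(y)=\omega(z)+O(n^{-1/2})$. Finally $1/\omega(z)=O(1+z)$, and dividing by $1-\Phi(z)=e^{-z^2/2}\omega(z)$ completes the proof. ∎

### 5.6 Proof of the estimation theorem

To prove Theorem 5 we replace $\Gamma_\varphi$ by a smooth functional. For $m\ge2$ let
$$
w=e^{m\varphi(g_m)},\qquad Z(\rho)=w[\rho,\dots,\rho],\qquad G(\rho)=\frac1m\ln Z(\rho).
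$$
By Lemma 9(ii), $g_m$ is symmetric with $(a,b)$-weak interactions, and its expectations under iid laws are within $b/(2m)$ of $F$. So (1) gives
$$
|G(\rho)-\Gamma_\varphi(\rho)|\le c\,\frac{\ln m}m\qquad\text{for every }\rho.\tag{15}
$$
Put $B=e^{\lambda a}$. Changing one argument changes $w$ by a factor of at most $B$. Hence, for probability measures $\alpha,\alpha'$,
$$
0\le w[\alpha,\rho,\dots,\rho]\le BZ(\rho),\qquad0\le w[\alpha,\alpha',\rho,\dots,\rho]\le B^2Z(\rho).
$$
In a direction $\sigma$ of mass zero, this gives $|Z'|\le mBZ\|\sigma\|$ and $|Z''|\le2m^2B^2Z\|\sigma\|^2$. So $|G'|\le B\|\sigma\|$ and $|G''|\le3mB^2\|\sigma\|^2$.

The argument for (5) now gives $|EG(L_{\mathbf X})-G(\mu)|\le3mB^2/(2n)$. The partial differences of $\mathbf x\mapsto G(L_{\mathbf x})$ are at most $B/n$. By the bounded difference inequality and (15), with probability at least $1-\delta$,
$$
|\Gamma_\varphi(L_{\mathbf X})-\Gamma_\varphi(\mu)|\le2c\,\frac{\ln m}m+\frac{3mB^2}{2n}+B\sqrt{\frac{\ln(2/\delta)}{2n}}.
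$$
Take $m=\lceil\sqrt{n\ln n}\,\rceil$. ∎

### 5.7 The counterexamples

**Proof of Theorem 7(i).** Implied constants may depend on $d$. Let $H$ be the Sylvester–Hadamard matrix of order $d$. It is symmetric, has entries $\pm1$, and has eigenvalues $\pm\sqrt d$, each of multiplicity $d/2$. For a probability vector $\nu$ put $w=\nu-\mu$ and $G(\nu)=\langle w,Hw\rangle/2$. Define
$$
f_n(\mathbf x)=G(L_{\mathbf x}),\qquad\varphi_n(s)=\min\{\sqrt d\,s,\ n^{-2/3}\}.
$$
The inequality $|\langle u,Hu'\rangle|\le\|u\|_1\|u'\|_1$ shows that $f_n$ has $(4,4)$-weak interactions. Also $F_n=G+O(1/n)$. In the Euclidean norm,
$$
\sqrt d\,G(\nu)\le\frac d2|w|^2,\qquad KL(\nu,\mu)=\frac d2|w|^2+O(|w|^3),\qquad KL(\nu,\mu)\ge\frac12|w|^2 .
$$
If $KL(\nu,\mu)\ge n^{-2/3}$, then $\varphi_n(F_n(\nu))-KL(\nu,\mu)\le0$. Otherwise $|w|^3=O(1/n)$, and this difference is at most $O(1/n)$. Hence $\Lambda(\varphi_n)\le n\Gamma_{\varphi_n}(\mu)+\sqrt d\le O(1)$.

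Inside the hyperplane $\sum_iw_i=0$, let $N$ be the subspace where $Hw=\sqrt d\,w$. Its dimension $k$ is at least $d/2-1$. Consider the empirical measures $\nu$ for which the component of $w$ in $N$ has norm at most $n^{-1/3}/d$, and the orthogonal component $w^\perp$ has norm at most $n^{-1/2}/d$. For these,
$$
\sqrt d\,G(\nu)\le n^{-2/3}\qquad\text{and}\qquad\frac d2|w|^2-\sqrt d\,G(\nu)\le d|w^\perp|^2,
$$
so $n\varphi_n(G(\nu))\ge nKL(\nu,\mu)-O(1)$.

Empirical measures form a grid of mesh $1/n$, so the number of these $\nu$ is of order $n^{2k/3+(d-1-k)/2}$. By Stirling's formula, each has probability at least a constant times $n^{-(d-1)/2}e^{-nKL(\nu,\mu)}$. Their total contribution to $Ee^{n\varphi_n(f_n)}$ is therefore at least a constant times $n^{k/6}$. ∎

**Proof of Theorem 7(ii).** Let $d_H$ be the Hamming distance divided by $n$. By Hoeffding's inequality, a ball of radius $1/3$ has measure at most $e^{-n/18}$. So a maximal set $\mathcal Z\subseteq\{0,1\}^n$ with mutual distances greater than $1/3$ has at least $e^{n/18}$ points. Put
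$$
f_n(\mathbf x)=\big(1-8d_H(\mathbf x,\mathcal Z)\big)_+^2 .
$$
The function $s\mapsto(1-8s)_+^2$ is $16$-Lipschitz on $[0,\infty)$ and has a $128$-Lipschitz derivative. For $n\ge24$, the four points in a mixed second difference meet at most one of the balls of radius $1/8$ around $\mathcal Z$. The distance to a fixed center is an additive function with partial differences at most $1/n$. So $f_n$ has $(16,128)$-weak interactions. Clearly
$$
\Pr\{f_n\ge1\}\ge e^{-n(\ln2-1/18)}.
$$
Define $\eta$ by $\sqrt{8\eta}=1/36$ and let $t=1-\eta$. It remains to show that $I_n(t)\ge\ln2-1/36$ for large $n$. Let $Q$ be a product of Bernoulli laws with parameters $p_i$, and put $\tau=\frac2n\sum_ip_i(1-p_i)$.

Suppose first that $\tau\le4\eta$. The entropy of a Bernoulli law is at most $2\sqrt{p(1-p)}$, so the entropy of $Q$ is at most $n\sqrt{2\tau}\le n/36$. Hence $KL(Q,\boldsymbol\mu)\ge n(\ln2-1/36)$.

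Suppose now that $\tau>4\eta$. Draw $Y\sim Q$, and obtain $Y'\sim Q$ by resampling each coordinate independently with probability $4\eta/\tau$. Then $d_H(Y,Y')$ has mean $4\eta$ and variance at most $1/(4n)$. For large $n$ it lies in $(2\eta,6\eta)$ with probability at least $1/2$.

On this event $Y$ and $Y'$ cannot both be within $\eta$ of $\mathcal Z$, because their distance would then be at most $2\eta$ or greater than $1/3-2\eta$. So $Q\{d_H(\cdot,\mathcal Z)>\eta\}\ge1/4$. On that set $f_n\le1-8\eta$, whence $E_Qf_n\le1-2\eta<t$. Such a $Q$ does not enter the infimum defining $I_n(t)$. ∎

### 5.8 Table of notation

| Symbol | Meaning | Section |
|---|---|---|
| $M(f)$, $J(f)$ | seminorms of first and mixed second differences | 1 |
| $I_n(t)$ | finite-sample rate function of the upper tail | 1 |
| $\boldsymbol\mu$, $\Pi$ | law of the sample, product laws of finite relative entropy | 2.1 |
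| $L_{\mathbf x}$, $F(\nu)$ | empirical measure, $E_{\nu^n}f$ | 2.1 |
| $R$, $K$ | exponent and degree of the prefactor | 2.1 |
| $\Lambda(\varphi)$, $\Gamma_\varphi(\rho)$ | variational formulas over product and iid laws | 2.2 |
| $P^\times$, $T(P)$ | product of marginals, total correlation | 5.1 |
| $g_m$ | kernel of the approximating U-statistic | 5.1 |
| $\gamma_k$, $\Delta(P)$ | average mutual informations, distance from independence | 5.1 |
| $S$, $r$, $V$ | linear part, remainder, variance of the linear part | 5.3 |
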